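\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Problem}[Theorem]{Problem}

\def\hR{\mathbb{R}}\def\hT{\mathbb{T}}\def\hZ{\mathbb{Z}}\def\hX{\mathbb{X}}
\def\hP{\mathbb{P}}\def\hQ{\mathbb{Q}}\def\hE{\mathbb{E}}\def\bE{\mathbf{E}}
\def\cO{\mathcal{O}}\def\cR{\mathcal{R}}\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}
\def\mi{\mu_{\rm ini}}\def\mt{\mu_{\rm tar}}
\def\KL{D_{\rm KL}}\def\TV{{\rm TV}}\def\sd{\mathsf{d}}
\def\hu{\widehat u}\def\hr{\widehat\rho}\def\wQ{\widehat{\mathbb{Q}}}
\def\e{\varepsilon}\def\wt{\widetilde}

\begin{document}
\title{Soft-constrained Schr\"odinger bridges from finitely many samples:\\ Memorization threshold and sharp risk}
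\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft terminal constraints have been proposed as a way to keep a Schr\"odinger bridge from overfitting its training data. We determine when, and how well, this works for the quadratic Wasserstein penalty with weight $k$ and $n$ data points in dimension $d$. With no smoothness assumption on the target density, the trained bridge converges in total variation to the true bridge if and only if $k\to\infty$ and $k=o(n^{2/d})$. When $k\gg n^{2/d}$ it reproduces the training set.

For positive $C^2$ densities on the torus, we find the exact order of the mean-square error of the optimal control over the whole time horizon, for all $n$ and all large $k$, with the leading constants when $d\le4$. The best penalty gives the rate $n^{-4/(d+4)}$ for $d\le3$, $\sqrt{\log n/n}$ for $d=4$, and $n^{-2/d}$ for $d\ge5$. The method is therefore minimax optimal exactly when $d\le3$, and for $d\ge5$ no data-dependent choice of $k$ closes the gap. The proofs rest on a comparison inequality for the optimal potential and on a linearization that loses no logarithmic factor.
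\end{abstract}

\noindent{\it 2020 AMS Mathematics subject classification:} 60H10, 93E20, 49Q22, 62G07.

\section{Introduction}

A generative model sees finitely many data points and is expected to produce new ones. In the approach based on the Schr\"odinger bridge problem (SBP), a diffusion is steered at least cost from a law $\mi$ that can be simulated to the data law $\mt$ \cite{DaiPra,DeBortoli}. The learner, however, only has the empirical measure $\mu_n=\frac1n\sum_{i=1}^n\delta_{Y_i}$ of a sample from $\mt$. Reaching $\mu_n$ exactly has infinite cost, and would only return the training set.

Garg et al.\ \cite{GZZ} and Ma et al.\ \cite{MTX} replace the terminal constraint by a penalty with weight $k$, which gives the soft-constrained Schr\"odinger bridge problem (SCSBP). One of their motivations is that a finite $k$ should prevent overfitting when data are scarce. The theorems of \cite{MTX} give convergence of the optimal controls at rate $1/k$ when the target has a known density and the penalty dominates a weighted uniform distance between densities. They do not apply to $\mu_n$, and their bounds always favor a larger $k$. This leaves three questions. For which $k$ does the SCSBP trained on $\mu_n$ learn the true bridge? Which $k$ is best? Is the resulting method statistically efficient?

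We answer these questions for the squared Wasserstein penalty. That is, we minimize
\[
\hE\Big[\frac12\int_0^T|\alpha_t|^2dt\Big]+\frac k2W_2^2\big({\rm Law}(X^\alpha_T),\mu_n\big),\qquad dX^\alpha_t=\big(b(t,X^\alpha_t)+\alpha_t\big)dt+dW_t,\quad X_0^\alpha\sim\mi .
\]
The penalty is the only regularization. The data are not smoothed, the control is not restricted to a parametric class, and the dynamics are not stopped early.

\subsection{Outline of the Main Results and Contributions}

Let $\wQ$ be the optimal path law and $\hQ^*$ the Schr\"odinger bridge from $\mi$ to $\mt$, with feedback controls $\widehat\alpha$ and $\alpha^*$. Our first result (Theorem \ref{thm:threshold}) holds on $\hR^d$, for a general initial law and any target density of finite cost and finite second moment, other than the uncontrolled terminal law. It states that
\[
\|\wQ-\hQ^*\|_\TV\to0\quad\Longleftrightarrow\quad k\to\infty\ \text{ and }\ k=o(n^{2/d}).
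\]
If $k\gg n^{2/d}$, the output lies within $o(n^{-1/d})$ of a training point and becomes singular to $\mt$. For data on an $s$-dimensional subset of the torus, the corresponding threshold is $n^{2/s}$ (Proposition \ref{prop:singular}).

Our main result (Theorem \ref{thm:main}) concerns the risk
\begin{equation}\label{risk}
\cR(n,k):=\bE\,\KL(\wQ\|\hQ^*)=\bE\,\hE^{\wQ}\Big[\frac12\int_0^T|\widehat\alpha-\alpha^*|^2(t,X_t)\,dt\Big]
\end{equation}
on the torus, for a positive $C^2$ target density. Here $\bE$ averages over the sample, and the second equality is Girsanov's formula. Let $N:=nk^{-d/2}$, the typical number of data points in a cube of side $k^{-1/2}$. We prove that
\begin{equation}\label{V}
\cR(n,k)\asymp\frac1{k^2}+V(N),\qquad
V(N):=\begin{cases}
N^{-1},&N\ge1,\ d\le3,\\
N^{-1}\log(eN),&N\ge1,\ d=4,\\
N^{-4/d},&N\ge1,\ d\ge5,\\
\log(e/N),&N<1,
\end{cases}
\end{equation}
and we identify both leading constants when $d\le4$. The constant in front of $V$ depends on the dimension alone. Optimizing in $k$ gives the following orders (Corollary \ref{cor:minimax}).
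\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
&best penalty $k$&best risk&minimax risk\\\hline
$d\le3$&$n^{2/(d+4)}$&$n^{-4/(d+4)}$&$n^{-4/(d+4)}$\\
$d=4$&$(n/\log n)^{1/4}$&$\sqrt{\log n/n}$&$n^{-1/2}$\\
$d\ge5$&$n^{1/d}$&$n^{-2/d}$&$n^{-4/(d+4)}$
\end{tabular}
\end{center}

The idea behind \eqref{V} is that the output density $\hr$ nearly solves $(1-\Delta/k)\hr=\mu_n$, up to a bias of order $1/k$. The Green function of this operator is square integrable only for $d\le3$. The difficulty is the error in the equation. It is quadratic in the transport displacement, and an $L^2$ bound for it requires higher moments of the displacement than the cost functional controls. We obtain these moments from a comparison inequality (Lemma \ref{lem:comp}) that can be tested against any increasing function of the potential. No uniform estimate is used, and so no logarithm is lost.

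\subsection{Closely Related Literature}

The closest formulation is that of Jiang et al.\ \cite{JXZ}, who put transport penalties on both marginals. They derive a finite-dimensional dual problem and algorithms for it, and show that for fixed discrete data the value diverges logarithmically in the penalty. Proposition \ref{prop:exist} is the one-sided version of their duality. Our subject is the joint dependence on the penalty and the sample size. For a Sinkhorn penalty, Boutayeb and Missaoui \cite{BM} prove that the terminal law converges in $W_2$, with no relation between these two parameters. That metric cannot detect memorization, since $\mu_n$ itself converges in it. Static problems combining a Wasserstein term with an entropy appear in \cite{JKO,BFS,BCP}.

Statistical guarantees are known for other estimators of the bridge. Pooladian and Niles-Weed \cite{PNW} bound the error of a plug-in estimator on $[0,\tau]$, with constants that blow up as $\tau\to T$. Puchkin et al.\ \cite{PSNB} obtain the classical nonparametric rates for the terminal density, up to logarithms, by empirical risk minimization over neural networks. There the regularization comes from early stopping or from the function class.

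On the technical side, our linearization starts from the Euler--Lagrange equation of \cite{JKO} and is in the spirit of the PDE approach to random matching \cite{CLPS,AST,GHO}. Lemma \ref{lem:comp} is related to the comparison principle of \cite{JKT}. For the Brenier potential from a \emph{fixed} density to an empirical measure, Gonz\'alez-Sanz et al.\ \cite{GMS} found rates, sharp up to logarithms, whose exponent also changes at $d=4$. Their lower bound uses that the potential has only $n$ pieces, as does Lemma \ref{lem:level}. In our problem the transported density is itself unknown, and depends exponentially on $k$ times the transport potential. A loss of efficiency for $d\ge5$ is also known in convex regression \cite{KGGS}. The form of Theorem \ref{thm:threshold} is modeled on Devroye's theorem for kernel estimators \cite{Devroye}.

\medskip
Section \ref{sec:pre} fixes the setting, and Section \ref{sec:exist} constructs the optimal policy. Section \ref{sec:threshold} locates the memorization threshold. Section \ref{sec:stab} proves the stability estimates, from which Section \ref{sec:rates} derives the sharp rates.

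\section{Preliminary}\label{sec:pre}

The state space $\hX$ is $\hR^d$ or $\hT^d=\hR^d/\hZ^d$, with distance $\sd$. Functions on $\hT^d$ are identified with periodic functions, and densities with their measures. Integrals with no measure indicated, the norms $\|\cdot\|_q$ and the volume $|E|$ refer to Lebesgue measure. Total variation distances take values in $[0,1]$.

\begin{Assumption}\label{as:ref}
The drift $b:[0,T]\times\hX\to\hR^d$ is continuous, and Lipschitz in $x$ uniformly in $t$. The law $\mi$ has a finite second moment.
\end{Assumption}

This assumption is in force throughout. Let $\hP$ be the law of $dX_t=b(t,X_t)dt+dW_t$ with $X_0\sim\mi$. Let $p(z,\cdot)$ be the density of $X_T$ given $X_0=z$, and put $P\phi(z)=\int\phi\,p(z,\cdot)$. By the two-sided Gaussian estimates of \cite{MPZ}, $p$ is locally bounded above and away from zero.

A \emph{potential} is a measurable $u:\hX\to[-\infty,\infty)$ with $0<Pe^u<\infty$, $\mi$-a.e. It defines
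\begin{equation}\label{Qu}
\frac{d\hQ^u}{d\hP}=\frac{e^{u(X_T)}}{Pe^u(X_0)},\qquad
\pi^u_z(x)=\frac{p(z,x)e^{u(x)}}{Pe^u(z)},\qquad \rho^u=\int\pi_z^u\,\mi(dz).
\end{equation}
Thus $\hQ^u$ is the Doob transform with control $\nabla\log\hE^{\hP}[e^{u(X_T)}|X_t=x]$. Its initial law is $\mi$ and its terminal density is $\rho^u$. Adding a constant to $u$ changes nothing, and
\[
\|\hQ^u-\hQ^{u'}\|_\TV=\int\|\pi^u_z-\pi^{u'}_z\|_\TV\,\mi(dz).
\]

\begin{Assumption}\label{as:tar}
The law $\mt$ has a density $f$ and a finite second moment, and $\mt\ne\hP_{X_T}$. Some path law $\hQ$ with marginals $\mi,\mt$ at times $0,T$ satisfies $\KL(\hQ\|\hP)<\infty$.
\end{Assumption}

The condition $\mt\neq\hP_{X_T}$ excludes the case in which there is nothing to learn, and it is not used in any upper bound. Under Assumption \ref{as:tar}, $\KL(\cdot\|\hP)$ has a unique minimizer $\hQ^*$ among path laws with these marginals. Moreover, $\hQ^*=\hQ^{u^*}$ for a potential $u^*$ that is finite exactly on $\{f>0\}$, up to null sets \cite[Theorem 2.1]{Nutz}. We write $\pi^*_z=\pi_z^{u^*}$.

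Let $Y_1,Y_2,\dots$ be independent with law $\mt$. They are almost surely distinct.

\begin{Problem}[Empirical SCSBP]\label{prob}
For $k>0$, minimize
\[
J^{n,k}(\hQ):=\KL(\hQ\|\hP)+\frac k2W_2^2(\hQ_{X_T},\mu_n)
\]
over all path laws $\hQ$ with $\hQ_{X_0}=\mi$.
\end{Problem}

We also fix a smooth even probability density $\eta$ supported in $\{|x|<1/2\}$, and set $\eta_h=h^{-d}\eta(\cdot/h)$.

\section{Existence and Structure of the Optimal Policy}\label{sec:exist}

\begin{Proposition}[cf.\ {\cite[Theorem 3.3]{JXZ}}]\label{prop:exist}
Problem \ref{prob} has a unique solution $\wQ=\hQ^{\hu}$, where
\begin{equation}\label{uhat}
\hu(x)=\max_{1\le i\le n}\Big\{g_i-\frac k2\sd(x,Y_i)^2\Big\}
\end{equation}
for some $g\in\hR^n$. Let $L_i$ be the set where the $i$-th term attains the maximum, and let $\hr=\rho^{\hu}$. Then $\hr(L_i)=1/n$, the map $x\mapsto x+\nabla\hu(x)/k$ sends a.e.\ point of $L_i$ to $Y_i$, and
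\begin{equation}\label{fisher}
\int|\nabla\hu|^2\hr=k^2W_2^2(\hr,\mu_n).
\end{equation}
\end{Proposition}

\begin{proof}
Let $u_g$ be the right side of \eqref{uhat}, and put $\mathcal D(g)=\frac1n\sum_ig_i-\int\log Pe^{u_g}d\mi$. This function is finite, because $Pu_g\le\log Pe^{u_g}\le\max_ig_i$ and $\hP_{X_T}$ has a second moment. It is Lipschitz, and unchanged when a constant is added to all $g_i$. If $\max_ig_i=0$, then
\[
\mathcal D(g)\le\frac1n\min_ig_i+\frac k2\max_i\hE^\hP\sd(X_T,Y_i)^2 .
\]
Hence $\mathcal D$ has a maximizer $g$. Ties in \eqref{uhat} form a null set, so $0=\partial_i\mathcal D(g)=\frac1n-\rho^{u_g}(L_i)$.

Set $\hu=u_g$. This function is bounded above, and $\KL(\hQ^{\hu}\|\hP)\ge0$ gives $\int\hu\,\hr>-\infty$. Thus $\hr$ has a second moment. For any admissible $\hQ$ of finite cost,
\[
\KL(\hQ\|\hP)=\KL(\hQ\|\hQ^{\hu})+\hE^\hQ\hu(X_T)-\int\log Pe^{\hu}d\mi,\qquad
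\frac k2W_2^2(\hQ_{X_T},\mu_n)\ge\frac1n\sum_ig_i-\hE^\hQ\hu(X_T).
\]
The inequality follows from \eqref{uhat}. For $\hQ=\hQ^{\hu}$ it is an equality, as the transport $L_i\to Y_i$ shows. Hence $J^{n,k}(\hQ)\ge J^{n,k}(\hQ^{\hu})+\KL(\hQ\|\hQ^{\hu})$, and that transport is optimal. Differentiating \eqref{uhat} gives the remaining claims.
\end{proof}

We record two consequences of \eqref{uhat}. The first is the usual Fisher information bound for a semiconvex potential.

\begin{Lemma}\label{lem:cacc}
For every compactly supported Lipschitz function $\chi$,
\[
\int\chi^2|\nabla\hu|^2e^{\hu}\le\int\big(2dk\chi^2+4|\nabla\chi|^2\big)e^{\hu}.
\]
On $\hT^d$, we have $\int|\nabla\hu|^2\hr\le Ck$, with $C$ depending only on $d$ and $\sup p/\inf p$.
\end{Lemma}

\begin{proof}
The function $\hu+\frac k2|x|^2$ is convex on $\hR^d$, so $-\Delta\hu\le dk$ as measures. Test this against $\chi^2e^{\hu}$ and apply Young's inequality. On the torus take $\chi=1$, and note that $\hr$ is comparable to $e^{\hu}/\int e^{\hu}$ by \eqref{Qu}.
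\end{proof}

The second says that $n$ strongly concave pieces cannot follow a smooth function closely.

\begin{Lemma}\label{lem:level}
Let $Q$ be a unit cube if $\hX=\hR^d$, and $Q=\hT^d$ otherwise. If $\wt u\in C^2$ and $\|\nabla^2\wt u\|_{\rm op}\le k/2$ on $Q$, then
\[
\big|\{x\in Q:|\hu(x)-\wt u(x)|\le t\}\big|\le C_d\,n^{1/d}\sqrt{t/k},\qquad t>0.
\]
\end{Lemma}

\begin{proof}
Up to null sets, $Q$ splits into at most $n$ bounded convex sets $L$, on each of which $w=\hu-\wt u$ has Hessian at most $-\frac k2I$. On the torus, these are the cells in $\hR^d$ of one lift of each $Y_i$.

Fix such an $L$, let $D$ be its diameter, and let $L'$ be its orthogonal projection along a diameter. The length of the chords in that direction is a concave function on $L'$ with maximum $D$. So $|L|\ge D|L'|/d$, while $D\ge|L|^{1/d}$. On each chord, $w$ has at most two intervals of monotonicity. In each of them, $\{|w|\le t\}$ is an interval whose length $\ell$ satisfies $k\ell^2/4\le2t$. Therefore $|L\cap\{|w|\le t\}|\le2d\sqrt{8t/k}\,|L|^{1-1/d}$. Sum over $L$ and use $\sum|L|^{1-1/d}\le n^{1/d}$.
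\end{proof}

\section{Convergence Results without Smoothness}\label{sec:threshold}

In this section $k=k_n>0$ is a deterministic sequence, and $F_0(t)=(t\wedge1)\vee(-1)$.

\begin{Lemma}\label{lem:tilt}
Let $\pi$ and $\pi'=e^{w-\lambda}\pi$ be probability measures, where $w$ is real valued and $\lambda$ is a constant. If $\pi(w\ge0)\wedge\pi(w\le0)\ge\theta\ge0$, then
\[
\int F_0(w)\,d(\pi'-\pi)\ge\frac\theta6\|\pi'-\pi\|_\TV^2 .
\]
\end{Lemma}

\begin{proof}
The left side equals $\int(F_0(w)-F_0(\lambda))(e^{w-\lambda}-1)d\pi$, whose integrand is nonnegative. If $|\lambda|\ge1/2$, the integrand exceeds $1/6$ on one of the sets $\{w\le0\}$, $\{w\ge0\}$. If $|\lambda|<1/2$, it is at least $\frac12(1-e^{w-\lambda})_+^2$. Since $\|\pi'-\pi\|_\TV=\int(1-e^{w-\lambda})_+d\pi$, Jensen's inequality concludes.
\end{proof}

\subsection{The Memorization Threshold}

\begin{Theorem}\label{thm:threshold}
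Let Assumption \ref{as:tar} hold, with $\hX=\hR^d$ or $\hT^d$. The following are equivalent as $n\to\infty$:

(a) $\|\wQ-\hQ^*\|_\TV\to0$ almost surely;

(b) $\|\hr-f\|_1\to0$ in probability;

(c) $k_n\to\infty$ and $k_nn^{-2/d}\to0$.

\noindent If instead $k_nn^{-2/d}\to\infty$, then almost surely $\|\hr-f\|_\TV\to1$ and
\begin{equation}\label{memo}
\hr\big\{x:\min_{i\le n}\sd(x,Y_i)>\e n^{-1/d}\big\}\to0\qquad\text{for every }\e>0.
\end{equation}
\end{Theorem}

\begin{proof}
\emph{Step 1: a criterion for convergence.} We claim that real-valued potentials $u_n$ satisfy $\|\hQ^{u_n}-\hQ^*\|_\TV\to0$ if, for every bounded Lipschitz $\wt u$,
\begin{equation}\label{crit}
\limsup_{n\to\infty}\ \sup_{t\in\hR}\int F_0(u_n-\wt u-t)(\rho^{u_n}-f)\le0 .
\end{equation}
The function $e^{u^*}$ is integrable for the finite measure with density $\int p(z,\cdot)(1+Pe^{u^*}(z))^{-1}\mi(dz)$. Approximate it in that $L^1$ space by functions $e^{\wt u}$, with $\wt u$ bounded and Lipschitz. Along a subsequence, $\pi^{\wt u}_z\to\pi^*_z$ in total variation for $\mi$-a.e.\ $z$. So for any $\e>0$ we can fix $\wt u$ with $\|\hQ^{\wt u}-\hQ^*\|_\TV\le\e$.

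For $\theta>0$ let $Z_\theta=\{z:\mt(\pi_z^*<8\theta f)\le1/4\}$. Since $\pi^*_z>0$ a.e.\ on $\{f>0\}$, we have $\mi(Z_\theta)\to1$ as $\theta\to0$. If $z\in Z_\theta$ and $\mt(E)\ge1/2$, then $\pi^*_z(E)\ge2\theta$.

Choose $t_n$ so that $0$ is a median of $w_n=u_n-\wt u-t_n$ under $\mt$. Then $\{w_n\ge0\}$ and $\{w_n\le0\}$ both have $\pi_z^{\wt u}$-measure at least $\theta$, for $z$ outside a set of $\mi$-measure at most $\mi(Z_\theta^c)+\e/\theta$. By \eqref{crit}, $\limsup_n\int F_0(w_n)(\rho^{u_n}-\rho^{\wt u})\le2\e$. Apply Lemma \ref{lem:tilt} for each $z$, with $\theta=0$ on the exceptional set, and integrate. This gives
\[
\limsup_n\|\hQ^{u_n}-\hQ^*\|_\TV\le\e+\mi(Z_\theta^c)+\e/\theta+\sqrt{12\e/\theta}.
\]
Letting $\e\to0$ and then $\theta\to0$ proves the claim.

\emph{Step 2: (c) implies (a).} Choose $h=h_n$ with $kh^2\to0$ and $nh^d\to\infty$, and let $m=\mu_n*\eta_h$. Devroye's theorem \cite{Devroye} says that $\|m-f\|_1\to0$ almost surely, for any density $f$, when $h\to0$ and $nh^d\to\infty$. It carries over to the torus by periodization. Let $\wt u$ be $L$-Lipschitz, and put $w=\hu-\wt u-t$. For $x\in L_i$ and $\sd(x',Y_i)\le h$, \eqref{uhat} gives
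\[
w(x)-w(x')\le\frac k2h^2-\frac k2\sd(x,Y_i)^2+L\big(\sd(x,Y_i)+h\big)\le\frac k2h^2+Lh+\frac{L^2}{2k}.
\]
Since $\hr(L_i)=1/n$, it follows that $\int F_0(w)\hr\le\int F_0(w)m+o(1)$ uniformly in $t$. So \eqref{crit} holds. Clearly (a) implies (b).

\emph{Step 3: (b) implies (c).} Suppose that (b) holds and (c) fails. Along a subsequence, either $k\ge cn^{2/d}$ or $k\le\bar k$, for positive constants $c,\bar k$. Extracting further, we fix a sample for which $\hr\to f$ in $L^1$ and a.e., and $W_2(\mu_n,\mt)\to0$. By Step 1, $\wQ\to\hQ^*$ in total variation. After another extraction, there is a $z$ with $0<Pe^{u^*}(z)<\infty$ such that $\pi_z^{\hu}\to\pi_z^*$ a.e. Adding constants to $\hu$, we obtain $\hu\to u^*$ a.e.

Suppose $k\ge cn^{2/d}$. Take $Q$ as in Lemma \ref{lem:level} with $2a:=|Q\cap\{f>0\}|>0$. For any $t>0$, Lusin's theorem provides a smooth $\wt u$ with $|\wt u-u^*|<t$ on a subset of $Q$ of volume at least $a$. The lemma then gives $a\le C_d\sqrt{t/c}$, which is false for small $t$.

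Suppose $k\le\bar k$. The convex functions $\hu+\frac{\bar k}2|x|^2$ converge a.e.\ to a limit that is never $+\infty$ and is finite somewhere. They are therefore locally bounded. So they converge locally uniformly to a finite convex function, and their gradients converge a.e. In particular, $u^*$ has a locally Lipschitz version and $f>0$ a.e. By optimality,
\[
\KL(\wQ\|\hP)+\frac k2W_2^2(\hr,\mu_n)\le\KL(\hQ^*\|\hP)+o(1).
\]
Lower semicontinuity of the entropy and \eqref{fisher} give $\int|\nabla\hu|^2\hr\to0$. By Fatou's lemma $u^*$ is constant. Then $\mt=\hP_{X_T}$, which was excluded.

\emph{Step 4: memorization.} Comparing with $\hP$ gives $W_2(\hr,\mu_n)\le W_2(\hP_{X_T},\mu_n)$, so the laws $\hr$ are almost surely tight. Let $E_n$ be the set in \eqref{memo}. On $E_n$ we have $|\nabla\hu|\ge k\e n^{-1/d}$. For a ball $B$, Lemma \ref{lem:cacc} and the local bounds on $p$ yield
\[
\pi^{\hu}_z(E_n\cap B)\le C(z,B)\,\frac{n^{2/d}}{k\e^2}\to0 .
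\]
Dominated convergence in $z$ and tightness give \eqref{memo}. Finally $|E_n^c|\le C_d\e^d$, so $\mt(E_n^c)\to0$ as $\e\to0$, uniformly in $n$. Hence $\|\hr-f\|_\TV\to1$.
\end{proof}

\subsection{Targets of Lower Dimension}

If $\mt$ is singular, the SBP has no solution of finite cost. One can still ask, as in \cite{KGSM}, whether two independent training sets produce the same model.

\begin{Proposition}\label{prop:singular}
Let $\hX=\hT^d$ and $0<s\le d$. Assume that $cr^s\le\mt(B(x,r))\le Cr^s$ for all $x\in{\rm supp}\,\mt$ and $r\le1$. Let $\wQ,\wQ'$ solve Problem \ref{prob} for two independent samples of size $n$. Then $\bE\|\wQ-\wQ'\|_\TV$ tends to $0$ if $k_nn^{-2/s}\to0$, and to $1$ if $k_nn^{-2/s}\to\infty$.
\end{Proposition}

\begin{proof}
In the first case choose $h\le1$ with $kh^2\to0$ and $nh^s\to\infty$. Split the support into $O(h^{-s})$ sets of diameter at most $h$. Matching mass inside each set gives a coupling $(Y,Y')$ of $\mu_n$ and $\mu_n'$ under which $\sd(Y,Y')>h$ has a probability $\epsilon_n$ with $\bE\epsilon_n=O((nh^s)^{-1/2})$. Let $x\sim\hr$ lie in the cell of $Y$, and let $x'\sim\hr'$ lie in the cell of $Y'$. Normalize $w=\hu-\hu'$ to have median $0$ under $\hr'$. When $\sd(Y,Y')\le h$, \eqref{uhat} gives
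\[
w(x)-w(x')\le\frac k2\big(\sd(x',Y)^2-\sd(x,Y)^2+\sd(x,Y')^2-\sd(x',Y')^2\big)\le kh\big(\sd(x,Y)+\sd(x',Y')+h\big).
\]
By Lemma \ref{lem:cacc}, $\int F_0(w)(\hr-\hr')\le2\epsilon_n+C\sqrt k\,h+kh^2$. Since $\pi_z^{\hu'}\ge c\hr'$ for all $z$, Lemma \ref{lem:tilt} proves the first claim.

In the second case let $E=\bigcup_iB(Y_i,R/\sqrt k)$. Lemma \ref{lem:cacc} gives $\hr(E^c)\le CR^{-2}$ and $\hr'(E)\le CR^{-2}+\mu_n'(\bigcup_iB(Y_i,2R/\sqrt k))$. The last term has mean $O(nR^sk^{-s/2})$. Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

\section{Stability of the Optimal Potential}\label{sec:stab}

From now on we impose Assumption \ref{as:tar} and the following.

\begin{Assumption}\label{as:smooth}
$\hX=\hT^d$, and there is $A>0$ such that $\|\log f\|_{C^2}\le A$ and $\|\log p(z,\cdot)\|_{C^2}\le A$ for all $z$.
\end{Assumption}

The condition on $p$ holds for some $A$ whenever $b$ is smooth. The law $\mi$ remains arbitrary. Unless stated otherwise, constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $A$. Normalize $\int e^{u^*}=1$. Then $Pe^{u^*}\asymp1$, and the identity $f=\rho^{u^*}$ shows that $u^*$ and $\log\pi^*_z$ are bounded in $C^2$.

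\subsection{A Comparison Inequality}

We write $\bar\phi(z)=\int\phi\,\pi_z^*$. Given a bounded potential $u$, we fix its additive constant and introduce notation by
\begin{equation}\label{wvr}
w=u-u^*,\qquad\int e^wf=1,\qquad v=e^w-1,\qquad r=\rho^u-f .
\end{equation}

\begin{Lemma}\label{lem:stab}
(i) We have $d\hQ^u/d\hQ^*=e^{w(X_T)-\lambda(X_0)}$ and $\rho^u=\beta e^w$, for functions $\lambda,\beta$ with $\beta\asymp1$ and
$\|\lambda\|_\infty+\|\beta-f\|_{C^1}\lesssim\|v\|_1\lesssim1$.

(ii) If $F$ is nondecreasing and $F(0)=0$, then $\int F(w)r\asymp\int F(w)v$.

(iii) $\|r\|_1\asymp\|v\|_1$, $\|r\|_2\asymp\|v\|_2$, and $\KL(\hQ^u\|\hQ^*)\lesssim\|v\|_2^2$.
\end{Lemma}

\begin{proof}
Part (i) holds with $e^\lambda=1+\bar v$ and $\beta=\int e^{-\lambda(z)}\pi^*_z\,\mi(dz)$. Here $e^\lambda\asymp1$ because $\pi_z^*\asymp f$. For (ii), observe that
\[
\int F(w)r=\int e^{-\lambda(z)}\,{\rm Cov}_{\pi^*_z}\big(F(w),e^w\big)\,\mi(dz).
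\]
Each covariance is the integral of the nonnegative function $\frac12(F(w(x))-F(w(x')))(e^{w(x)}-e^{w(x')})$ against $\pi_z^*\otimes\pi_z^*$. It is therefore comparable to ${\rm Cov}_f(F(w),e^w)=\int F(w)vf$, and $F(w)v\ge0$.

In (iii), the upper bounds on $r$ follow from $r=\beta v+\beta-f$. The lower bounds follow from (ii) with $F(t)={\rm sgn}\,t$ and $F(t)=e^t-1$. The relative entropy is at most the $\chi^2$ divergence, and $e^{w-\lambda}-1=e^{-\lambda}(v-\bar v)$.
\end{proof}

In the rest of the paper, \eqref{wvr} refers to $u=\hu$. We take $k\ge k_0$, where $k_0\ge1\vee2\sup\|\nabla^2u^*\|_{\rm op}$ is a constant that will be enlarged twice.

We separate the bias from the fluctuations by moving the data. The map $\Phi(x)=x+\nabla u^*(x)/k$ is a $C^1$ diffeomorphism of $\hR^d$ and of $\hT^d$, with a $2$-Lipschitz inverse. Let $\wt Y_i=\Phi^{-1}(Y_i)$, and let $\wt\mu_n$ be their empirical measure. These points are independent, with density
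\begin{equation}\label{fk}
f_k=(f\circ\Phi)\det\nabla\Phi=f+\frac Bk+O(k^{-2}),\qquad B:={\rm div}(f\nabla u^*),
\end{equation}
and $f_k\asymp1$.

\begin{Lemma}\label{lem:comp}
There are numbers $G_i$ and a vector field $\xi:\hT^d\to\hR^d$ such that, for a.e.\ $x\in L_i$ and all $x'\in\hT^d$, we have $x+\xi(x)=\wt Y_i$ and
\begin{equation}\label{sandwich}
w(x)+\frac k4|\xi(x)|^2\le G_i\le w(x')+k\,\sd(x',\wt Y_i)^2 .
\end{equation}
Moreover,
\begin{equation}\label{aux}
|\nabla w-k\xi|\lesssim|\xi|,\qquad G_i\ge-\log N-C,\qquad k\int|\xi|^2\hr\lesssim1 .
\end{equation}
Consequently, for every nondecreasing $F$ and every probability measure $\gamma(dx,dy)$ with second marginal $\wt\mu_n$,
\begin{equation}\label{comp}
\int F\Big(w+\frac k4|\xi|^2\Big)\hr\le\int F\big(w(x)+k\,\sd(x,y)^2\big)\,\gamma(dx,dy).
\end{equation}
\end{Lemma}

\begin{proof}
On $\hR^d$, $w$ is the maximum of the functions $\phi_y(x)=g_i-\frac k2|x-y|^2-u^*(x)$, over all $i$ and all lifts $y$ of $Y_i$. The Hessian of $\phi_y$ lies between $-\frac{3k}2I$ and $-\frac k2I$, and its gradient vanishes at $\wt y=\Phi^{-1}(y)$. Let $G_i=\phi_y(\wt y)$, which does not depend on the lift, and let $\xi(x)=\wt y-x$ where $w=\phi_y$. Taylor's formula gives \eqref{sandwich}.

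On the same set, $\nabla w(x)=k\xi(x)+\nabla u^*(\wt y)-\nabla u^*(x)$, which is the first bound in \eqref{aux}. The second follows from $1/n=\int_{L_i}\beta e^w\lesssim e^{G_i}k^{-d/2}$. The third follows from $k|\xi|\le|\nabla\hu|+C$ and Lemma \ref{lem:cacc}. Finally, by \eqref{sandwich}, the number $\frac1n\sum_iF(G_i)$ lies between the two sides of \eqref{comp}.
\end{proof}

\subsection{Linearization}

In this subsection $N\ge1$. For a random variable $Z$ we write $Z=\cO(a)$ if $(\bE|Z|^q)^{1/q}\le C_qa$ for every $q\in[1,\infty)$. This notation respects sums, products and positive powers. If $Z(x)=\cO(a)$ uniformly in $x$, then $\int Z=\cO(a)$. Put
\[
d'=d\vee3,\qquad\delta=\big(k^{-2}+V(N)\big)^{1/2},\qquad\epsilon=k^{-7/5}+N^{-2/d'},
\]
so that $\epsilon\lesssim\delta\lesssim1$.

We use the classical matching estimate. If $\nu_j$ is the empirical measure of $j$ independent points from the uniform law $\nu$ on $[0,1]^d$, then
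\begin{equation}\label{matching}
\bE\,W_q^q(\nu_j,\nu)\le C_q\,j^{-q/d'},\qquad1\le q<\infty .
\end{equation}
See \cite{Ledoux,GT} for $d\ge3$. The case $d\le2$ follows by projection from $d=3$. The estimate extends to densities $\nu$ with $\|\log\nu\|_{C^1}\lesssim1$, since the Knothe--Rosenblatt map from the uniform law to $\nu$ then has a bounded Lipschitz constant.

\begin{Lemma}\label{lem:match}
There are a random probability density $\sigma$ and a coupling $\gamma$ of $\sigma$ with $\wt\mu_n$ such that $\sigma(x)-f_k(x)=\cO(N^{-1/2})$ uniformly in $x$, and
\[
\Gamma:=\Big(\int\big(k\,\sd(x,y)^2\big)^4\big(1+\sigma(x)\big)^3\gamma(dx,dy)\Big)^{1/4}=\cO(N^{-2/d'}).
\]
\end{Lemma}

\begin{proof}
Divide the torus into cubes $Q$ of side $1/\lceil\sqrt k\rceil$. The number $n_Q$ of points $Y_i$ in $Q$ is binomial, with mean $n\mt(Q)\asymp N$. By Bernstein's inequality,
\[
a_Q:=\frac{n_Q}{n\mt(Q)}=1+\cO(N^{-1/2}),\qquad n_Q^{-1}{\bf1}_{\{n_Q\ge1\}}=\cO(N^{-1}).
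\]
In each occupied cube, couple the normalized restrictions of $\mt$ and $\mu_n$ optimally for $W_8$, and call their distance $\omega_Q$. Put $\omega_Q=0$ for empty cubes. Conditioning on $n_Q$ and rescaling \eqref{matching} gives $\omega_Q=\cO(k^{-1/2}N^{-1/d'})$.

Add these couplings with weights $n_Q/n$, and apply $\Phi^{-1}$ to both coordinates. This defines $\gamma$, whose first marginal is $\sigma=a_Qf_k$ on $\Phi^{-1}(Q)$. There are $O(k^{d/2})$ cubes, and $n_Q/n\lesssim a_Qk^{-d/2}$. Hence
\[
\Gamma^4\lesssim k^{-d/2}\sum_Qa_Q(1+a_Q)^3k^4\omega_Q^8=\cO(N^{-8/d'}).\qedhere
\]
\end{proof}

We next describe the linear model. Set
\[
h=n^{-1/d},\qquad m=\wt\mu_n*\eta_h,\qquad K=(1-\Delta/k)^{-1}=\int_0^\infty e^{-t}e^{t\Delta/k}dt,\qquad\kappa=\|K\eta_h\|_2 .
\]
Note that $kh^2=N^{-2/d}\le1$. By Parseval's identity,
\[
\kappa^2=\sum_{j\in\hZ^d}|\widehat\eta(hj)|^2\big(1+4\pi^2|j|^2/k\big)^{-2},
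\]
where the Fourier transform $\widehat\eta$ decays rapidly and $\widehat\eta(\omega)=1+O(|\omega|^2)$. Splitting the sum at $|j|=\sqrt k$ and $|j|=1/h$ gives
\begin{equation}\label{kappa1}
\kappa^2\lesssim k^{d/2}+k^2\sum_{\sqrt k<|j|\le1/h}|j|^{-4}+k^2h^{4-d}\lesssim nV(N).
\end{equation}
Let $k,N\to\infty$. For $d\le3$, the Riemann sum $k^{-d/2}\kappa^2$ tends to $\int_{\hR^d}(1+4\pi^2|\omega|^2)^{-2}d\omega$. For $d=4$, we have $\kappa^2=\frac{k^2}{16\pi^4}\sum_{\sqrt k<|j|\le1/h}|j|^{-4}+O(k^2)$. Evaluating these expressions gives
\begin{equation}\label{kappa2}
\frac{\kappa^2}{2n}\sim c_dV(N),\qquad c_1=\frac18,\quad c_2=\frac1{8\pi},\quad c_3=\frac1{16\pi},\quad c_4=\frac1{64\pi^2}.
\end{equation}

By \eqref{fk} and the symmetry of $\eta$,
\begin{equation}\label{mean}
\bE m=f+k^{-1}B*\eta_h+O(h^2+k^{-2}).
\end{equation}
The variable $\|K(m-\bE m)\|_2$ has mean at most $\kappa/\sqrt n$, and it changes by at most $2\kappa/n$ when one data point is changed. The bounded differences inequality, \eqref{kappa1} and \eqref{mean} therefore give
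\begin{equation}\label{lin}
\|K(m-f)\|_2=\cO(\delta).
\end{equation}

The next proposition is the central estimate of the paper.

\begin{Proposition}\label{prop:lin}
Let $k\ge k_0$ and $N\ge1$. Put $S=\|v\|_2$ and $\Lambda=\int|w|^{5/2}|v|$. Then $\|e^w\|_{11}=\cO(1)$, $S=\cO(\delta)$, $\Lambda=\cO(\delta^{5/2})$, and
\begin{equation}\label{remainder}
\|r-K(m-f)\|_2=\cO\big(k^{-1/2}\delta+\delta^{3/5}\epsilon^{2/5}\big).
\end{equation}
\end{Proposition}

\begin{proof}
\emph{Step 1: preliminary bounds.} Up to a constant, $m(x)$ is at most the number of points $\wt Y_i$ within distance $h$ of $x$. This number is binomial with bounded mean, so $H:=\|m\|_{11}=\cO(1)$. Also $H\ge1$. Apply \eqref{comp} with $F(t)=e^{10t}$ and the natural coupling of $m$ and $\wt\mu_n$. Since $kh^2\le1$, we get $\int e^{11w}\lesssim\int e^{10w}m$. H\"older's inequality yields
\begin{equation}\label{L11}
\|\hr\|_{11}\asymp\|e^w\|_{11}\lesssim H .
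\end{equation}
Next, by \eqref{sandwich} and \eqref{aux},
\begin{equation}\label{ell}
-w(x)\le\ell(x):=\log N+C+k\min_i\sd(x,\wt Y_i)^2=\cO(\log(eN)),
\end{equation}
because $f_k\gtrsim1$ implies $\min_i\sd(x,\wt Y_i)=\cO(h)$ uniformly in $x$.

\emph{Step 2: the fifth moment of the displacement.} Let $U=(\int(k|\xi|^2)^{5/2}\hr)^{2/5}$. The function $F(t)=|t|^{3/2}t$ satisfies
\[
a^{5/2}\lesssim F(t+a)-F(t)\lesssim|t|^{3/2}a+a^{5/2},\qquad t\in\hR,\ a\ge0.
\]
Use this $F$ in \eqref{comp}, with the coupling of Lemma \ref{lem:match}, and subtract $\int F(w)f$ from both sides. With $a=k\,\sd(x,y)^2$, Lemma \ref{lem:stab}-(ii) gives
\begin{equation}\label{step2}
U^{5/2}+\Lambda\le C_1\int|w|^{5/2}|\sigma-f|+C_1\int\big(|w(x)|^{3/2}a+a^{5/2}\big)d\gamma .
\end{equation}

Put $\tau=1/(2C_1)$, and enlarge $k_0$ so that $|f_k-f|\le\tau/4$. The set $\{|\sigma-f|\le\tau|v|\}$ contributes at most $\Lambda/2$ to the first term. On its complement there are two cases.
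\begin{itemize}
\item If $w\ge-1$, then $|w|\le2|v|\lesssim|\sigma-f|$.
\item If $w<-1$, then $|w|\le\ell$ and $|\sigma-f|>\tau/2$. Hence $|\sigma-f_k|\ge|\sigma-f|/2\ge\tau/4$.
\end{itemize}
Up to a constant, the complement therefore contributes at most
\[
\Theta:=\int\Big(|\sigma-f|^{7/2}+\ell^{5/2}|\sigma-f_k|^4\Big)=\cO\big(k^{-7/2}+N^{-7/4}\big),
\]
where we used \eqref{fk}, \eqref{ell} and Lemma \ref{lem:match}.

By H\"older's inequality, the second integral in \eqref{step2} is at most
\[
\Big(\int\frac{w^2\sigma}{1+\sigma}\Big)^{3/4}\Gamma+\Gamma^{5/2}\le\|w\|_2^{3/2}\Gamma+\Gamma^{5/2}.
\]
Splitting at $w=-1$ shows that $\|w\|_2^2\le4S^2+2\Lambda$. By Young's inequality, the resulting term $\Lambda^{3/4}\Gamma$ can be absorbed on the left at the cost of $C\Gamma^4$. We obtain
\begin{equation}\label{U}
U^{5/2}+\Lambda\lesssim\Xi^{5/2}+S^{3/2}\Xi,\qquad\Xi:=\Theta^{2/5}+\Gamma+\Gamma^{8/5}+kh^2+k^{-2}.
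\end{equation}
Since $7/10>2/d'$, we have $\Xi=\cO(\epsilon)$.

\emph{Step 3: the equation for $r$.} Let $\chi$ be smooth with $\|\chi\|_2\le1$, and let $\zeta=K\chi$. By Parseval's identity, $\|\nabla\zeta\|_2\le\sqrt k$ and $\|\nabla^2\zeta\|_2\le k$. Let $M$ be the Hardy--Littlewood maximal function of $|\nabla^2\zeta|$, so that $\|M\|_2\lesssim k$. We use the pointwise Sobolev inequality \cite{BH}
\[
|\zeta(x')-\zeta(x)-\nabla\zeta(x)\cdot(x'-x)|\le C_d|x'-x|^2\big(M(x)+M(x')\big),\qquad x,x'\in\hR^d .
\]
Given the sample, let $x\sim\hr$ and $\vartheta\sim\eta$ be independent, and put $x'=x+\xi(x)+h\vartheta$. Then $x'$ has density $m$ on the torus. Since $\vartheta$ is centered,
\begin{equation}\label{taylor}
\int\zeta\,(m-\hr)=\int\nabla\zeta\cdot\xi\,\hr+R,
\end{equation}
where H\"older's inequality with exponents $5/2$ and $5/3$ gives
\[
|R|\lesssim\Big(\frac Uk+h^2\Big)\Big(\int M^{5/3}(\hr+m)\Big)^{3/5}\le\Big(\frac Uk+h^2\Big)\|M\|_2\,\|\hr+m\|_6^{3/5}\lesssim H(U+kh^2).
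\]

The first-order term in \eqref{taylor} is almost linear in $r$. Indeed, $\hr\nabla w=\beta\nabla v$ and $r=\beta v+\beta-f$. So Lemma \ref{lem:stab}-(i) and \eqref{aux} give
\[
k\hr\,\xi=\nabla r+E,\qquad|E|\lesssim|v|+\|v\|_1+\hr|\xi| .
\]
Moreover, $\|\hr\xi\|_2^2\le k^{-1}U\|\hr\|_{8/3}^{8/5}\lesssim k^{-1}UH^2$. Hence
\[
\frac1k\Big|\int\nabla\zeta\cdot E\Big|\lesssim k^{-1/2}S+k^{-1}H\sqrt U\le k^{-1/2}S+H(U+k^{-2}).
\]
Add $\int\zeta r$ to both sides of \eqref{taylor} and integrate by parts, which is allowed because $r$ is Lipschitz. This gives
\[
\int\chi\,K(m-f)=\int\chi\,r+\frac1k\int\nabla\zeta\cdot E+R .
\]
Taking the supremum over $\chi$ and using \eqref{U}, we arrive at
\begin{equation}\label{closed}
\|r-K(m-f)\|_2\lesssim k^{-1/2}S+H\big(\Xi+S^{3/5}\Xi^{2/5}\big).
\end{equation}

\emph{Step 4: closing the estimate.} By Lemma \ref{lem:stab}-(iii), $S\lesssim\|r\|_2$. Enlarge $k_0$ to absorb $k^{-1/2}S$, and apply Young's inequality to the last term of \eqref{closed}. Then
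\[
S\lesssim\|K(m-f)\|_2+H^{5/2}\Xi=\cO(\delta)
\]
by \eqref{lin}. Inserting this in \eqref{U} and \eqref{closed} proves the remaining claims.
\end{proof}

\section{Sharp Rates of Convergence and the Optimal Penalty}\label{sec:rates}

To state the bias constant, define the operator $\cA\phi=f^{-1}\int\bar\phi(z)\pi_z^*\,\mi(dz)$ on $L^2(f)$. It is self-adjoint and fixes the constants. As in Lemma \ref{lem:stab},
\[
\langle\phi,(I-\cA)\phi\rangle_{L^2(f)}=\int{\rm Var}_{\pi_z^*}(\phi)\,\mi(dz)\asymp{\rm Var}_f(\phi).
\]
Thus $I-\cA$ is invertible on functions with zero mean under $f$. For $\psi\in L^2$ with $\int\psi=0$, put
\[
\cB(\psi)=\big\langle\psi/f,(I-\cA)^{-1}(\psi/f)\big\rangle_{L^2(f)}\asymp\|\psi\|_2^2 .
\]
Since $\mt\neq\hP_{X_T}$, the potential $u^*$ is not constant. Hence $\mathcal I:=\int|\nabla u^*|^2f=-\int u^*B$ is positive, and so is $\cB(B)$.

\begin{Theorem}\label{thm:main}
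Let Assumptions \ref{as:ref}, \ref{as:tar} and \ref{as:smooth} hold. There are $k_0,C$ depending only on $(d,A)$, and $c>0$ depending on the model but not on $(n,k)$, such that for all $n\ge1$ and $k\ge k_0$,
\begin{equation}\label{main}
c\big(k^{-2}+V(N)\big)\le\cR(n,k)\le C\big(k^{-2}+V(N)\big),\qquad N=nk^{-d/2}.
\end{equation}
Furthermore:

(i) if $N\le1$, then $|\cR(n,k)-\log(1/N)|\le C$;

(ii) if $d\le4$, then with $c_d$ as in \eqref{kappa2},
\[
\cR(n,k)\sim\frac{\cB\big({\rm div}(f\nabla u^*)\big)}{2k^2}+c_dV(N)\qquad\text{as }k\to\infty\text{ and }N\to\infty .
\]
\end{Theorem}

We first prove two lower bounds that hold for every sample.

\begin{Lemma}\label{lem:lower}
(i) For $k\ge k_0$, we have $\|\hr-f\|_1\gtrsim1\wedge kn^{-2/d}$.

(ii) For every $k>0$, we have $\mathcal I\lesssim(1+k)\|\hr-f\|_1+k\Delta_n$, where $\Delta_n$ does not depend on $k$ and $\bE\Delta_n\lesssim n^{-1/2}+n^{-2/d'}$.
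\end{Lemma}

\begin{proof}
By Lemma \ref{lem:level} with $\wt u=u^*$, we have $|w|\ge c\,kn^{-2/d}$ on at least half of the torus. Lemma \ref{lem:stab}-(iii) then gives (i).

For (ii), Taylor's formula along the map $x+\nabla\hu/k$ and \eqref{fisher} give
\[
\int\nabla u^*\cdot\nabla\hu\ \hr\le k\int u^*d(\mu_n-\hr)+CkW_2^2(\hr,\mu_n).
\]
The left side equals $\int|\nabla u^*|^2\hr-\int v\,{\rm div}(\beta\nabla u^*)=\mathcal I+O(\|r\|_1)$. On the torus, $W_2^2(\hr,\mt)\lesssim\|r\|_1$. So the claim holds with $\Delta_n=|\int u^*d(\mu_n-\mt)|+W_2^2(\mu_n,\mt)$, whose mean is bounded using \eqref{matching}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the case $N\le1$.} By Lemma \ref{lem:stab}-(i), $\KL(\wQ\|\hQ^*)=\int w\hr+O(1)$. Taking $x'=x$ in \eqref{sandwich} and using \eqref{aux} gives $\int w\hr\ge\log(1/N)-C$.

For the converse, let $m_1=\wt\mu_n*\eta_{1/\sqrt k}$. By \eqref{comp} with $F(t)=t$, the Gibbs variational inequality and Jensen's inequality,
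\[
\int w\hr\le\int wm_1+1\le\int m_1\log m_1+\log\int e^w+1\le\log\int m_1^2+C .
\]
Since $\bE\int m_1^2\lesssim1+1/N$, part (i) follows. Lemma \ref{lem:lower}-(i) and Pinsker's inequality give $\cR\gtrsim1$. Together these prove \eqref{main} for $N\le1$.

From now on $N\ge1$. The upper bound in \eqref{main} follows from Lemma \ref{lem:stab}-(iii) and Proposition \ref{prop:lin}.

\emph{Step 2: reduction to a quadratic form.} We claim that
\begin{equation}\label{quad}
2\KL(\wQ\|\hQ^*)=\cB(r)+\cO(\delta^{17/8}).
\end{equation}
On $\{w\le1\}$ we have $(v-w)^2\lesssim|w|^{5/2}|v|$. On $\{w>1\}$ we have $(v-w)^2\le v^2$, and $\int_{\{w>1\}}v^2\le\Lambda^{9/10}\|e^w\|_{11}^{11/10}$ by H\"older's inequality. Proposition \ref{prop:lin} thus gives $\|v-w\|_2=\cO(\delta^{9/8})$.

Let $t=w(X_T)-\lambda(X_0)$. The sum of $\KL(\wQ\|\hQ^*)$ and $\KL(\hQ^*\|\wQ)$ is $\int wr$. Their difference is $\hE^{\hQ^*}[t(e^t+1)-2(e^t-1)]$. Since $\lambda$ is bounded,
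\[
|t(e^t+1)-2(e^t-1)|\lesssim t^2|e^t-1|\lesssim(w^2|v|)(X_T)+|\lambda(X_0)|^3 .
\]
Moreover, $\|\lambda\|_\infty\lesssim S$ and $\int w^2|v|\le\Lambda^{2/3}(\|w\|_2S)^{1/3}=\cO(\delta^{7/3})$. It follows that
\[
2\KL(\wQ\|\hQ^*)=\int wr+\cO(\delta^{7/3})=\int vr+\cO(\delta^{17/8}).
\]
Finally, $r=\int e^{-\lambda(z)}(v-\bar v(z))\pi^*_z\,\mi(dz)$, so $\|r/f-(I-\cA)v\|_2\lesssim S^2$. Both $v$ and $r/f$ have zero mean under $f$. Hence $\int vr=\cB(r)+O(S^3)$, which proves \eqref{quad}.

\emph{Step 3: the expansion.} Consider any sequence along which $k\to\infty$, $N\to\infty$ and $\epsilon=o(\delta)$. Let $\psi=K(m-\bE m)$. By \eqref{quad} and \eqref{remainder},
\[
2\cR=\cB\big(K(\bE m-f)\big)+\bE\,\cB(\psi)+o(\delta^2).
\]
By \eqref{mean}, $kK(\bE m-f)\to B$ in $L^2$. So the first term is $k^{-2}(\cB(B)+o(1))$.

For the second term, write $(I-\cA)^{-1}=I+(I-\cA)^{-1}\cA$. The operator $\cA$ has a bounded kernel, and $K$ is a Markov operator. So each value of $\cA(\psi/f)$ is a centered average of $n$ bounded independent variables, and $\bE\|\cA(\psi/f)\|_2^2\lesssim1/n$. Since $1/n=k^{-d/2}N^{-1}=o(\delta^2)$, the Cauchy--Schwarz inequality gives
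\[
\bE\,\cB(\psi)=\bE\int\frac{\psi^2}f+o(\delta^2)=\frac1n\iint(K\eta_h)^2(x-y)\frac{f_k(y)}{f(x)}\,dx\,dy+o(\delta^2).
\]
For fixed $a>0$, the heat kernel is bounded on $\{\sd(\cdot,0)>a/2\}$ uniformly in time. The region $\sd(x,y)>a$ therefore contributes $O_a(1/n)$, both to this integral and to $\kappa^2/n$. On the remaining region, $f_k(y)/f(x)=1+O(a+1/k)$. Letting $a\to0$, we conclude that
\begin{equation}\label{expansion}
\cR=\frac{\cB(B)}{2k^2}+\frac{\kappa^2}{2n}+o(\delta^2).
\end{equation}
If $d\le4$, the condition $\epsilon=o(\delta)$ follows from $k,N\to\infty$. With \eqref{kappa2}, this proves (ii).

\emph{Step 4: the lower bound.} Suppose that $\cR/\delta^2\to0$ along a sequence with $k\ge k_0$ and $N\ge1$. Lemma \ref{lem:lower}-(i) and Pinsker's inequality give $N^{-4/d}\lesssim\cR=o(\delta^2)$. Hence $N\to\infty$, and so $n\to\infty$. Also $\bE\|\hr-f\|_1\to0$, so Lemma \ref{lem:lower}-(ii) forces $k\to\infty$. For $d\le4$ this contradicts (ii). For $d\ge5$ we have just shown that $V(N)=o(\delta^2)$. Then $\delta\sim1/k$ and $\epsilon=o(\delta)$, and \eqref{expansion} gives the contradiction.
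\end{proof}

We finish by comparing the SCSBP with the best possible estimator.

\begin{Corollary}\label{cor:minimax}
Under the assumptions of Theorem \ref{thm:main}, the following hold as $n\to\infty$.

(i) The quantity $\inf_{k\ge k_0}\cR(n,k)$ is of order $n^{-4/(d+4)}$ if $d\le3$, $\sqrt{\log n/n}$ if $d=4$, and $n^{-2/d}$ if $d\ge5$. These orders are attained at $k=n^{2/(d+4)}$, $(n/\log n)^{1/4}$ and $n^{1/d}$, respectively.

(ii) The minimax risk for estimating $\hQ^*$ in relative entropy, over the class $\{f:\|\log f\|_{C^2}\le A\}$, is of order $n^{-4/(d+4)}$. Thus the rate in (i) is minimax optimal if and only if $d\le3$.

(iii) If $d\ge5$, there is $c>0$ such that, with probability tending to one,
\[
\|\hr-f\|_1\ge c\,n^{-1/d}\quad\text{and}\quad\KL(\wQ\|\hQ^*)\ge c\,n^{-2/d}\qquad\text{simultaneously for all }k>0 .
\]
\end{Corollary}

\begin{proof}
Part (i) follows by minimizing \eqref{main}, whose upper bound is uniform over the class in (ii).

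For (ii), any estimator of $\hQ^*$ gives an estimator of $f$ through its terminal law. The minimax $L^1$ risk for $C^2$ densities is of order $n^{-2/(d+4)}$, already in a small $C^2$ ball around the uniform density; see, e.g., \cite{YB}. Pinsker's inequality gives the lower bound. For the upper bound, take $h=n^{-1/(d+4)}$ and project $\mu_n*\eta_h$ in $L^2$ onto the convex set of densities with values in $[e^{-A},e^A]$. The mean squared $L^2$ error is $O(h^4+n^{-1}h^{-d})$. The Schr\"odinger bridge to this density has a bounded potential, so Lemma \ref{lem:stab}-(iii) applies to it.

For (iii), use Lemma \ref{lem:lower}-(i) when $k\ge n^{1/d}$. When $k<n^{1/d}$, use Lemma \ref{lem:lower}-(ii) and the fact that $n^{1/d}\Delta_n\to0$ in probability. The entropy bound follows from Pinsker's inequality.
\end{proof}

\section{Conclusion}

A quadratic Wasserstein penalty is enough to make the empirical Schr\"odinger bridge generalize, and it does so exactly in the window $1\ll k\ll n^{2/d}$. On the torus, the best penalty makes the method minimax optimal for $C^2$ targets when $d\le3$. It loses a factor $\sqrt{\log n}$ when $d=4$ and a power of $n$ when $d\ge5$. This loss occurs for each fixed nontrivial target, and not only in the worst case.

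The sharp rates proved here require a compact state space and a density bounded away from zero. Their form on $\hR^d$, where the tails of the target should enter, remains open, as does the leading constant of the risk for $d\ge5$.

\begin{thebibliography}{99}\small
\bibitem{AST} L.~Ambrosio, F.~Stra, and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. {\it Probab. Theory Related Fields}, 173, 2019.
\bibitem{BCP} J.~Bigot, E.~Cazelles, and N.~Papadakis. Penalized barycenters in the Wasserstein space. arXiv:1606.01025.
\bibitem{BH} B.~Bojarski and P.~Haj{\l}asz. Pointwise inequalities for Sobolev functions and some applications. {\it Studia Math.}, 106, 1993.
\bibitem{BM} M.~Boutayeb and B.~Missaoui. Mean-field control for generative modeling: Sinkhorn penalization and convergence analysis. arXiv:2612.20238.
\bibitem{BFS} M.~Burger, M.~Franek, and C.-B.~Sch\"onlieb. Regularized regression and density estimation based on optimal transport. {\it Appl. Math. Res. Express}, 2012.
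\bibitem{CLPS} S.~Caracciolo, C.~Lucibello, G.~Parisi, and G.~Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. {\it Phys. Rev. E}, 90, 2014.
\bibitem{DaiPra} P.~Dai Pra. A stochastic control approach to reciprocal diffusion processes. {\it Appl. Math. Optim.}, 23, 1991.
\bibitem{DeBortoli} V.~De Bortoli, J.~Thornton, J.~Heng, and A.~Doucet. Diffusion Schr\"odinger bridge with applications to score-based generative modeling. {\it NeurIPS}, 2021.
\bibitem{Devroye} L.~Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. {\it Ann. Statist.}, 11, 1983.
\bibitem{GZZ} J.~Garg, X.~Zhang, and Q.~Zhou. Soft-constrained Schr\"odinger bridge: a stochastic control approach. {\it AISTATS}, 2024.
\bibitem{GHO} M.~Goldman, M.~Huesmann, and F.~Otto. Quantitative linearization results for the Monge--Amp\`ere equation. {\it Comm. Pure Appl. Math.}, 74, 2021.
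\bibitem{GT} M.~Goldman and D.~Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. {\it Probab. Math. Phys.}, 2, 2021.
\bibitem{GMS} A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.
\bibitem{JKT} M.~Jacobs, I.~Kim, and J.~Tong. The $L^1$-contraction principle in optimal transport. {\it Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 23, 2022.
\bibitem{JXZ} Y.~Jiang, R.~Xu, and L.~Zhang. Schr\"odinger bridge with transport relaxation. arXiv:2602.08118.
\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. {\it SIAM J. Math. Anal.}, 29, 1998.
\bibitem{KGSM} Z.~Kadkhodaie, F.~Guth, E.~P.~Simoncelli, and S.~Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. {\it ICLR}, 2024.
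\bibitem{KGGS} G.~Kur, F.~Gao, A.~Guntuboyina, and B.~Sen. Convex regression in multidimensions: suboptimality of least squares estimators. {\it Ann. Statist.}, 52, 2024.
\bibitem{Ledoux} M.~Ledoux. On optimal matching of Gaussian samples. {\it Zap. Nauchn. Sem. POMI}, 457, 2017.
\bibitem{MTX} J.~Ma, Y.~Tan, and R.~Xu. Schr\"odinger bridge for generative AI: Soft-constrained formulation and convergence analysis. arXiv:2510.11829.
\bibitem{MPZ} S.~Menozzi, A.~Pesce, and X.~Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. {\it J. Differential Equations}, 272, 2021.
\bibitem{Nutz} M.~Nutz. {\it Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.
\bibitem{PNW} A.-A.~Pooladian and J.~Niles-Weed. Plug-in estimation of Schr\"odinger bridges. arXiv:2408.11686.
\bibitem{PSNB} N.~Puchkin, D.~Suchkov, A.~Naumov, and D.~Belomestny. On accuracy of density estimation in generative models based on stochastic optimal control. arXiv:2506.03043.
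\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. {\it Ann. Statist.}, 27, 1999.
\end{thebibliography}

\end{document}
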